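\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hT}{\hat T_{\mathsf x}}

\title{Completeness of Stochastic Simulation Functions\\ for Local Controller Refinement in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compositional abstraction of a stochastic control system either runs on its own independent noise, which leaves a persistent error, or is coupled to the concrete noise, which a subsystem must first separate from the influence of its neighbors. We study what is possible when this influence is not measured exactly. The first part of the paper is a completeness theorem for nonlinear subsystems with continuous dynamics, compact input sets, and local measurements with an $L^1$-continuous density. Local controllers can carry over every finite-horizon guarantee of an abstraction within a given error bound, for any number of copies and in every environment, if and only if there is a simulation function with the same gains whose coupling does not use the concrete internal input. Necessity holds even for controllers that depend on the specification, have memory, and share randomness. For Gaussian noise that the internal input can shift in every direction, the only such coupling is the independent one. The second part treats a fixed number $N$ of subsystems with additive noise of any law, shifted by at most $r$ by the unmeasured input. Local controllers can then follow the concrete noise with mean-square error $O(Nr^2\log(T/\delta))$ per coordinate, while losing at most $\delta$ in probability over a horizon $T$. For scalar standard Gaussian noise, $r\le1/4$, and polynomially long horizons, an error of order $\min\{Nr^2,1\}$ is unavoidable.
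\end{abstract}

\section{Introduction}
Controllers for a large network of stochastic systems are often designed on a simpler model that is built one subsystem at a time. At run time, each subsystem has to maintain the state of its abstraction, because the abstract controller and the interface function both depend on it. If the abstraction is stochastic, the subsystem must therefore supply its noise. But a subsystem observes only the combined effect of its own noise and of its neighbors. It is natural to ask which abstractions can be used under this constraint.

Stochastic simulation functions go back to \cite{JP09}, and were composed in \cite{ZRM17} under the assumption that a system and its abstraction have the same noise. Lavaei, Soudjani, Majumdar, and Zamani \cite{LSMZ17} removed this assumption. Their abstractions have independent noise, and their interface functions do not use the concrete internal input. The price is an error of the order of the noise variance, however accurate the abstract model is. Later compositional results avoid this error by returning to a shared noise \cite{LSZ20}, or by using the liftings of \cite{HSA17} with a coupling that depends on the concrete internal input \cite{LSZ21}; see the survey \cite{LSAZ22}. For a single system with an unknown parameter, \cite{SHHS22} obtains a refinement that does not use the parameter, at a loss in probability. All of these are sufficient conditions. They leave open whether the error in \cite{LSMZ17} comes from the method or from the problem.

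In this paper, we show that it comes from the problem when guarantees must hold for networks of every size, and we quantify how it emerges as the network grows. Our main result, Theorem~\ref{thm:main}, is a converse theorem under the continuity and compactness conditions of Assumption~\ref{as:1}. A controller is asked only to satisfy the given specification and an error bound, in every environment. It may be tailored to the specification, and its abstract states need not follow the law of the abstraction. We prove that such controllers exist for all specifications and all network sizes exactly when there is a simulation function whose coupling ignores the concrete internal input. No constant is lost, and when no such function exists, the probability of success can be made arbitrarily small. For Gaussian noise that the internal input can shift in every direction, the condition is precisely \cite[Definition~3.1]{LSMZ17} with linear decay and independent noises (Corollary~\ref{cor:indep}). At a fixed size the picture is different. For additive noise and a bounded input mismatch, Theorem~\ref{thm:upper} recovers the precision of a shared noise without access to it, up to an error proportional to $\sqrt{N\log T}$ times the mismatch. Theorem~\ref{thm:lower} shows that the factor $\sqrt N$ is necessary in the Gaussian case.

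The closest converse results that we know concern single non-stochastic systems, where simulation relations are characterized by the controller architectures they support \cite{RWR17,CGJ24}, and probabilistic automata, where a simulation preorder is characterized by contexts \cite{LSV07}. Our use of duality follows the comparison of experiments \cite{Bla53} and its versions for teams \cite{LRS10,HY22}. The step from a coupling that ignores the input to an independent one is Basu's theorem \cite{Bas55}. The new point is that controllers which are not couplings at all can do no better. The minimax step in Theorem~\ref{thm:upper} is inspired by the way an uninformed forecaster passes a test in \cite{San03}.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Preliminaries}
We abbreviate lower semicontinuous by lsc. The spaces $C_c$ and $C_0$ consist of the continuous functions with compact support and of those vanishing at infinity. Four standard facts are used.

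\emph{(F1)} Let $Z$ be metrizable, $Y$ compact and metrizable, and $\mathcal D\subseteq Z\times Y$ closed with nonempty sections $\mathcal D_z$. If $g$ is lsc on $\mathcal D$, then $z\mapsto\min_{y\in\mathcal D_z}g(z,y)$ is lsc and has a Borel minimizer \cite[Proposition~7.33]{BS96}. Moreover, minimization over a compact set commutes with increasing limits of lsc functions.

\emph{(F2)} Let $\hat X$ be a closed subset of a Euclidean space. Let $\cY$ be the set of substochastic Borel kernels from $\R^q$ to $\hat X$, identified when equal almost everywhere. It is the positive part of the unit ball in the dual of the separable space $L^1(\R^q;C_0(\hat X))$ \cite{Bal89}. Hence $\cY$ is convex, compact, and metrizable in the weak-$*$ topology.

\emph{(F3)} Consider a family of continuous affine functions on a compact convex set, and suppose that at every point some member exceeds $b$. Then the average of finitely many members, with repetitions allowed, exceeds $b$ everywhere. Indeed, by compactness some $m$ members suffice. Separating their joint image from $(-\infty,b]^m$ gives convex weights, which can be taken rational.

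\emph{(F4)} Let $\gamma$ be a standard Gaussian measure. For $0<\varrho\le1$, the Ornstein--Uhlenbeck operator $\mathsf U_\varrho$ maps $w\mapsto e^{\langle t,w\rangle-\|t\|^2/2}$ to the same function with $\varrho t$ in place of $t$. If $b\ge2$ and $\varrho=(b-1)^{-1/2}$, then $\|\mathsf U_\varrho h\|_{L^b(\gamma)}\le\|h\|_{L^2(\gamma)}$ \cite{Nel73}.

\subsection{Notation}
We write $\N=\{0,1,2,\ldots\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ applied to a signed measure is its total mass in absolute value. Convolution is denoted by $*$, the unit mass at the origin by $\delta_0$, and the normal law by $\mathcal N$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. All maps and kernels are Borel.

\subsection{Subsystems and Their Abstractions}
A concrete subsystem $\Sigma$ has a state $x\in X$, an external input $\nu\in U$, and an internal input $\omega\in\R^p$. It evolves as
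\begin{equation}\label{eq:sys}
\zeta(k)\sim\mathsf p(\cdot\,|\,x(k),\nu(k),\omega(k)),\qquad x(k+1)=f(x(k),\nu(k),\zeta(k)),
\end{equation}
where $\mathsf p$ is a density on $\R^q$. The \emph{local measurement} $\zeta$ is everything the subsystem learns during a transition. It may include noisy readings of $\omega$.

An abstraction $\widehat\Sigma$ has a state $\hat x\in\hat X$, an input $u=(\hat\nu,\hat\omega)\in\hat U\times\hat W$, and a transition kernel $\hT(\cdot\,|\,\hat x,u)$. It may be finite or infinite. The concrete internal input is $\omega=\hat\omega+\theta$, where the \emph{mismatch} $\theta$ lies in a given set $\Theta\subseteq\R^p$. We write $s=(x,\hat x)\in S:=X\times\hat X$. Accuracy is described by an error $\ell(s)\ge0$, an allowance $c(u,\theta)\ge0$, and a rate $\lambda\in(0,1]$.

\begin{assumption}\label{as:1}
The sets $X,\hat X,U,\hat U,\hat W,\Theta$ are nonempty Borel subsets of Euclidean spaces, $X$ and $\hat X$ are closed, and $U$ is compact. The maps $f$ and $c$ are continuous, $\ell$ is lsc, $\hT$ is weakly continuous, and $(x,\nu,\omega)\mapsto\mathsf p(\cdot\,|\,x,\nu,\omega)$ is continuous into $L^1(\R^q)$.
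\end{assumption}

This assumption is in force in Sections~\ref{sec:spsf}--\ref{sec:gauss}. The systems $x(k+1)=f_0(x,\omega,\nu)+g(x)\varsigma$ of \cite{LSMZ17} have the form \eqref{eq:sys} whenever the noise $\varsigma$ has a density and $f_0=f_1(x,\nu)+g(x)d(x,\nu,\omega)$ with continuous $f_1,g,d$. One takes
\begin{equation}\label{eq:add}
\zeta=d(x,\nu,\omega)+\varsigma .
\end{equation}
This covers all continuous $f_0$ and $g$ with $g(x)$ invertible. The accuracy requirement of \cite{LSMZ17}, with continuous output maps $h,\hat h$ and linear decay $\widehat\kappa\in(0,1)$, is
\begin{equation}\label{eq:gains}
\ell=\alpha(\|h(x)-\hat h(\hat x)\|),\qquad \lambda=1-\widehat\kappa,\qquad c=\rho_{\mathrm{int}}(\|\theta\|)+\rho_{\mathrm{ext}}(\|\hat\nu\|)+\psi,
\end{equation}
where $\alpha\in\mathcal K_\infty$, $\rho_{\mathrm{int}},\rho_{\mathrm{ext}}\in\mathcal K_\infty\cup\{0\}$, and $\psi\ge0$.

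\section{Local Stochastic Pseudo-Simulation Functions}\label{sec:spsf}
In this section we define simulation functions whose coupling can be carried out by the subsystem alone. We then show that there is a least one, and give a dual description of its defining inequality. Throughout, $\xi$ stands for a triple $(s,u,\nu)$.

\begin{definition}\label{def:spsf}
A stochastic kernel $K(d\hat x'|\zeta)$ is \emph{blind} at $\xi$ if
\begin{equation}\label{eq:blind}
\int K(\cdot\,|\,\zeta)\,\mathsf p(\zeta|x,\nu,\hat\omega+\theta)\,d\zeta=\hT(\cdot\,|\,\hat x,u)\qquad\forall\theta\in\Theta .
\end{equation}
For $V:S\to[0,\infty]$, let
\[
J_V(\xi,K,\theta):=\iint V(f(x,\nu,\zeta),\hat x')\,K(d\hat x'|\zeta)\,\mathsf p(\zeta|x,\nu,\hat\omega+\theta)\,d\zeta-c(u,\theta).
\]
We call $V$ a \emph{local stochastic pseudo-simulation function} (local SPSF) if
\begin{itemize}
\item $\ell\le V$ on $S$;
\item for all $s$ and $u$ there are $\nu\in U$ and a kernel $K$, blind at $(s,u,\nu)$, such that $J_V(\xi,K,\theta)\le\lambda V(s)$ for all $\theta\in\Theta$.
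\end{itemize}
\end{definition}

The kernel $K(\cdot|\zeta)\equiv\hT(\cdot|\hat x,u)$ is always blind, and corresponds to independent noises. For $\varphi\in C_0(\hat X)$, define the defect
\[
\Delta_\varphi(\xi,K,\theta):=\iint\varphi(\hat x')\,K(d\hat x'|\zeta)\,\mathsf p(\zeta|x,\nu,\hat\omega+\theta)\,d\zeta-\int\varphi\,d\hT(\cdot\,|\,\hat x,u).
\]
Both $J_V$ and $\Delta_\varphi$ make sense for $K\in\cY$, and \eqref{eq:blind} says that all defects vanish. If $K\in\cY$ satisfies \eqref{eq:blind}, it has full mass almost surely under every $\theta$. Placing the missing mass at a fixed point then changes neither $J_V$ nor $\Delta_\varphi$, so we may work in $\cY$.

For $V\in C_c(S)$, the function $\zeta\mapsto V(f(x,\nu,\zeta),\cdot)\,\mathsf p(\zeta|x,\nu,\hat\omega+\theta)$ depends continuously on $(\xi,\theta)$ in the norm of $L^1(\R^q;C_0(\hat X))$. This follows from uniform continuity of $V$, dominated convergence, and Assumption~\ref{as:1}. Hence $J_V$ is jointly continuous, and affine in $K$. The same holds for $\Delta_\varphi$, so the set of pairs $(\xi,K)$ with $K$ blind at $\xi$ is closed. A nonnegative lsc $V$ is an increasing limit of nonnegative functions in $C_c(S)$, and then $J_V$ is lsc. For such $V$, put
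\[
Q_V(\xi):=\min_{K\text{ blind at }\xi}\ \sup_{\theta\in\Theta}J_V(\xi,K,\theta),\qquad
\cB V(s):=\max\Big\{\ell(s),\ \lambda^{-1}\sup_u\min_{\nu\in U}Q_V(s,u,\nu)\Big\}.
\]

\begin{lemma}\label{lem:least}
There are functions $0=V_0\le V_1\le\cdots$ in $C_c(S)$, with $V_{n+1}\le\cB V_n$, whose limit $V^*$ is the least local SPSF.
\end{lemma}
\begin{proof}
By (F1) and (F2), the minima above are attained and $\min_\nu Q_V$ is lsc in $(s,u)$. Thus $\cB$ is a monotone operator on nonnegative lsc functions. By (F1) and monotone convergence, it commutes with increasing limits. Define
\[
\mathcal L_nG(s):=\min\{1,(n-\|s\|)_+\}\,\inf_{s'\in S}\big(\min\{G(s'),n\}+n\|s-s'\|\big).
\]
For lsc $G\ge0$, this function belongs to $C_c(S)$, is monotone in $G$, and increases to $G$ as $n\to\infty$. Set $V_{n+1}:=\mathcal L_{n+1}\cB V_n$. The sequence is increasing by induction. For $n\ge m$ we have $V_{n+1}\ge\mathcal L_{n+1}\cB V_m$. Letting $n\to\infty$ and then $m\to\infty$ gives $V^*\ge\cB V^*$, so $V^*$ is a local SPSF. If $V$ is any local SPSF, then $V_n\le V$ implies $V_{n+1}\le\cB V_n\le V$. Hence $V^*\le V$.
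\end{proof}

The next lemma removes the constraint \eqref{eq:blind}. A kernel that does better than all blind kernels has to reveal itself through one of finitely many defects.

\begin{lemma}\label{lem:cert}
Let $0\le G\in C_c(S)$ and $b<Q_G(\xi)$. There are $\theta_1,\ldots,\theta_m\in\Theta$ and $\varphi_1,\ldots,\varphi_m\in C_0(\hat X)$ such that
\[
\frac1m\sum_{j=1}^m\big[J_G(\xi,K,\theta_j)+\Delta_{\varphi_j}(\xi,K,\theta_j)\big]>b\qquad\forall K\in\cY .
\]
\end{lemma}
\begin{proof}
For every $K\in\cY$ some pair $(\theta,\varphi)$ gives $J_G+\Delta_\varphi>b$. If $K$ is blind, take $\varphi=0$ and use $b<Q_G(\xi)$. Otherwise some defect is nonzero, and a suitable multiple of its $\varphi$ works. Now apply (F3).
\end{proof}

\section{Completeness for Interconnected Systems}\label{sec:main}
We first say what it means for an abstraction to be usable in every network, without reference to couplings or simulation functions.

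\subsection{Local Refinement in Interconnected Systems}
Consider $N$ copies of $\Sigma$, called \emph{units}. Each keeps an abstract state and starts from $s_0=(a,\hat a)$. The \emph{environment} represents the abstract controller, the interconnection, and the rest of the network. Round $k=0,\ldots,T-1$ has five steps.
\begin{enumerate}
\item The environment announces the abstract inputs $u_i(k)$.
\item The controller applies the inputs $\nu_i(k)$.
\item The environment announces outputs $z_i(k)\in\N$ of its own, such as requests, to which a specification may refer. It also chooses mismatches $\theta_i(k)\in\Theta$, which it does not announce.
\item The units move independently according to \eqref{eq:sys}.
\item Each unit chooses its next abstract state $\hat x_i(k+1)$.
\end{enumerate}
The environment may randomize and may use everything that has happened so far. A \emph{local controller} may use a shared uniform random seed, which the environment does not see, together with all earlier rounds and all announced signals. In step 5, unit $i$ may also use $\zeta_i(k)$. Thus the only restriction is that a unit updates its abstract state without seeing the current mismatches or the current measurements of other units. Any more decentralized architecture is a special case.

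A \emph{specification} is a Borel set $\cS$ of records $(u(k),z(k),\hat x(k+1))_{k<T}$. A random record is an \emph{abstract run} if, given the record up to and including $(u(k),z(k))$, the states $\hat x_i(k+1)$ are independent with laws $\hT(\cdot|\hat x_i(k),u_i(k))$. The \emph{level} of $\cS$ is the infimum of $\PP\{\cS\}$ over all abstract runs. For example, fix a deterministic abstract controller, an interconnection, and an objective. The specification ``if $u$ obeys the controller and the interconnection, then the objective is met'' has as its level the probability of the objective in the abstract closed loop.

To measure the error, the environment inspects each unit $i$ at a stopping time $\tau_i\le T$ of its choice, declared before step 1 of round $\tau_i$. Let
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac1N\sum_{i=1}^N\lambda^{-\tau_i}\ell(s_i(\tau_i))-\frac1N\sum_{i=1}^N\sum_{k<\tau_i}\lambda^{-k-1}c(u_i(k),\theta_i(k)).
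\end{equation}
By $\EE[\Lambda]\le v$ we mean that the mean of the first term is at most $v$ plus the mean of the second. For $\tau_i\equiv k$, this is the usual input-to-state estimate $\EE[\ell(k)]\le\lambda^kv+\sum_{j<k}\lambda^{k-1-j}\EE[c(j)]$, averaged over the units. For exit times, it bounds the expected fraction of units whose error ever exceeds a threshold.

\begin{definition}\label{def:ref}
We say that $\Sigma$ \emph{locally refines} $\widehat\Sigma$ from $s_0$ with offset $v\in[0,\infty)$ if the following holds. For all $N$, $T$, and $\cS$ there is a local controller such that, in every environment, $\PP\{\cS\}$ is at least the level of $\cS$ and $\EE[\Lambda]\le v$.
\end{definition}

Note that the controller may depend on $\cS$, and that its record need not be an abstract run.

\subsection{The Completeness Theorem}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold. Then $\Sigma$ locally refines $\widehat\Sigma$ from $s_0$ with offset $v$ if and only if some local SPSF satisfies $V(s_0)\le v$. More precisely:
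\begin{itemize}
\item[(i)] If $V^*(s_0)\le v$, one controller works for all $N$, $T$, and $\cS$. In it, unit $i$ uses only $s_i(k)$, $u_i(k)$, $\zeta_i(k)$, and private randomness.
\item[(ii)] If $V^*(s_0)>v$, there is a horizon $T$ with the following property. For every $\delta>0$ and all sufficiently large $N$, there are a specification $\cS$ of level at least $1-\delta$ and an environment in which every local controller has
\[
\PP\{\cS\text{ holds and }\Lambda\le v\}\le\delta .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (i).} By (F1), there is a Borel map $(s,u)\mapsto(\nu,K)$ with $K$ blind and $\sup_\theta J_{V^*}\le\lambda V^*(s)$. Disintegration with a parameter \cite[Proposition~7.27]{BS96} gives a version of $K$ that is jointly Borel in $(s,u,\zeta)$. Each unit applies this $\nu$ and draws $\hat x_i(k+1)$ from $K(\cdot|\zeta_i(k))$, using fresh digits of the seed. Given everything up to step 3, these draws are independent, and by \eqref{eq:blind} their laws are $\hT(\cdot|\hat x_i(k),u_i(k))$. The record is therefore an abstract run, and every specification holds with probability at least its level.

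For a unit with inspection time $\tau$, put $M_k:=\lambda^{-\min\{k,\tau\}}V^*(s(\min\{k,\tau\}))$. The choice of $(\nu,K)$ gives
\[
\EE[M_{k+1}]\le\EE[M_k]+\EE\big[\mathbf 1_{\{k<\tau\}}\lambda^{-k-1}c(u(k),\theta(k))\big].
\]
Iterating, using $\ell\le V^*$, and averaging over the units yields $\EE[\Lambda]\le v$.

\emph{Part (ii).} The environment will draw the mismatches of all units from one randomly perturbed distribution. No unit knows this distribution, and the specification will detect any collective response to it.

By Lemma~\ref{lem:least}, choose $T$ with $V_T(s_0)>v$. Put $G_k:=V_{T-k}$, so that $G_k\le\cB G_{k+1}$ and $G_T=0$. Fix $\epsilon\in(0,1]$ such that
\begin{equation}\label{eq:eps}
G_0(s_0)-(4T+1)\lambda^{-T}\epsilon>v .
\end{equation}

\emph{Step 1: finitely many certificates.} For $k<T$, the set $C_k:=\{s:G_k(s)\ge\ell(s)+\epsilon\}$ is compact, because $\ell\ge0$ is lsc and $G_k\in C_c(S)$. If $s\in C_k$, then $\cB G_{k+1}(s)\ge G_k(s)>\ell(s)$. So some $u$ satisfies
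\[
\min_\nu Q_{G_{k+1}}(s,u,\nu)>\lambda G_k(s)-\epsilon .
\]
By lower semicontinuity, the same $u$ works near $s$. Hence $C_k$ is a finite union of compact sets $C$, on each of which a single $u$ works. At every $(s,\nu)\in C\times U$, apply Lemma~\ref{lem:cert} with $G=G_{k+1}$ and $b=\lambda G_k(s)-\epsilon$. By joint continuity and compactness of $\cY$, the resulting inequality persists near $(s,\nu)$. Finitely many such neighborhoods cover $C\times U$.

We obtain Borel maps $u=\mathsf u_k(s)$ and $z=\mathsf z_k(s,\nu)\ge1$ with finitely many values, and a list $(\theta_j^z,\varphi_j^z)_{j\le m}$ for each label $z$, such that
\begin{equation}\label{eq:cert}
\frac1m\sum_{j=1}^m\big[J_{G_{k+1}}(\xi,K,\theta^z_j)+\Delta_{\varphi^z_j}(\xi,K,\theta^z_j)\big]\ge\lambda G_k(s)-\epsilon
\end{equation}
for all $k<T$, $s\in C_k$, $\nu\in U$, and $K\in\cY$. By repeating lists, we have given them a common length $m$. Add a label $0$ with $\varphi_j^0=0$ and arbitrary $\theta_j^0\in\Theta$. Let $L\ge1$ bound all $G_k$, all $|\varphi_j^z|$, and the finitely many values $c(u,\theta_j^z)$ that occur. Put $\beta:=\epsilon/L$. None of these choices depends on $\delta$ or $N$.

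\emph{Step 2: the environment and the specification.} Let $\tau_i$ be the first $k<T$ with $s_i(k)\notin C_k$, or $T$ if there is none. Call unit $i$ \emph{active} in round $k$ if $k<\tau_i$. An active unit receives the input $\mathsf u_k(s_i(k))$ and the label $\mathsf z_k(s_i(k),\nu_i(k))$. Any other unit receives a fixed input and the label $0$.

In each round, the environment draws independent $t_1,\ldots,t_m$, uniform on $[1,1+\beta]$, and sets $\mu_j:=t_j/\sum_lt_l$. Note that $\sum_j|\mu_j-1/m|\le\beta$. Independently for each unit $i$, it then draws an index $j$ from $\mu$ and applies the mismatch $\theta_j^{z_i(k)}$.

For $l\le m$ and $k<T$, define
\[
A_l(k):=\frac1N\sum_{i=1}^N\Big[\varphi_l^{z_i(k)}(\hat x_i(k+1))-\int\varphi_l^{z_i(k)}\,d\hT(\cdot\,|\,\hat x_i(k),u_i(k))\Big].
\]
Let $\cS$ require $|A_l(k)|\le\eta$ for all $l$ and $k$, where $\eta>0$ is chosen below. In an abstract run, $A_l(k)$ has conditional mean zero and conditional variance at most $L^2/N$. So the level of $\cS$ is at least $1-TmL^2/(N\eta^2)$.

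\emph{Step 3: large defects are detected.} Fix a local controller. Let $\cG_k$ be generated by the seed, the earlier rounds, and $u(k),\nu(k),z(k)$. Given $\cG_k$, the state $\hat x_i(k+1)$ is a function of $\zeta_i(k)$ alone, which defines a kernel $K_i\in\cY$. The vector $t$ is independent of $\cG_k$, and the units are independent given $(\cG_k,t)$. Put
\[
\Delta_{lj}:=\frac1N\sum_{i=1}^N\Delta_{\varphi_l^{z_i}}(\xi_i,K_i,\theta_j^{z_i}),
\]
where all quantities refer to round $k$. These numbers are $\cG_k$-measurable. Given $(\cG_k,t)$, the statistic $A_l(k)$ has mean $\sum_j\mu_j\Delta_{lj}$ and variance at most $L^2/N$.

Call round $k$ \emph{bad} if $\Delta_{ll}>\epsilon$ for some $l$, and take the first such $l$. The inequality $|\sum_j\mu_j\Delta_{lj}|\le2\eta$ implies $|\sum_jt_j\Delta_{lj}|\le4m\eta$. Given the other coordinates of $t$, this confines $t_l$ to an interval of length at most $8m\eta/\epsilon$. If the inequality fails, $\cS$ forces $A_l(k)$ to differ from its conditional mean by more than $\eta$. By Chebyshev's inequality,
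\begin{equation}\label{eq:bad}
\PP\{\cS\text{ holds and round }k\text{ is bad}\}\le\frac{8m\eta}{\epsilon\beta}+\frac{L^2}{N\eta^2}.
\end{equation}

\emph{Step 4: small defects force a large error.} Let
\[
I_k:=\frac1N\sum_{i\text{ active}}\big[G_{k+1}(s_i(k+1))-c(u_i(k),\theta_i(k))-\lambda G_k(s_i(k))\big].
\]
Its mean given $(\cG_k,t)$ is
\[
\frac1N\sum_{i\text{ active}}\Big[\sum_j\mu_jJ_{G_{k+1}}(\xi_i,K_i,\theta_j^{z_i})-\lambda G_k(s_i(k))\Big].
\]
Here $|J_{G_{k+1}}|\le L$, so replacing $\mu_j$ by $1/m$ changes the mean by at most $\beta L=\epsilon$. By \eqref{eq:cert}, and since inactive units have zero defects, the mean is at least $-2\epsilon-\frac1m\sum_l\Delta_{ll}$. This is at least $-3\epsilon$ unless the round is bad. The conditional variance is at most $L^2/N$, so
\begin{equation}\label{eq:good}
\PP\{\text{round }k\text{ is not bad and }I_k<-4\epsilon\}\le\frac{L^2}{N\epsilon^2}.
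\end{equation}
By the definition of $\tau_i$, we have $\ell(s_i(\tau_i))\ge G_{\tau_i}(s_i(\tau_i))-\epsilon$. Telescoping gives
\[
\Lambda\ge G_0(s_0)+\sum_{k<T}\lambda^{-k-1}I_k-\lambda^{-T}\epsilon .
\]
If $I_k\ge-4\epsilon$ for all $k$, then $\Lambda>v$ by \eqref{eq:eps}. Combining \eqref{eq:bad} and \eqref{eq:good},
\[
\PP\{\cS\text{ holds and }\Lambda\le v\}\le T\Big(\frac{8m\eta}{\epsilon\beta}+\frac{L^2}{N\eta^2}+\frac{L^2}{N\epsilon^2}\Big).
\]
Taking $\eta=\delta\epsilon\beta/(16Tm)$ and then $N$ large proves (ii).

\emph{The equivalence.} By Lemma~\ref{lem:least} and (i), it remains to exclude local refinement when $V^*(s_0)>v$. Apply (ii) with some $v'\in(v,V^*(s_0))$. A controller with $\PP\{\cS\}\ge1-\delta$ then has $\PP\{\Lambda>v'\}\ge1-2\delta$. Moreover $\Lambda\ge-TL\lambda^{-T}$, a bound that does not depend on $\delta$. Hence $\EE[\Lambda]>v$ for small $\delta$.
\end{proof}

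\begin{remark}
The proof of (i) does not use that the units are identical, so it applies to heterogeneous interconnections. By (ii), the same condition remains necessary if Definition~\ref{def:ref} allows an arbitrarily small loss in probability. The specification in (ii) refers only to abstract states and to signals announced to the controller.
\end{remark}

\section{Stochastic Control Systems with Gaussian Noise}\label{sec:gauss}
We now identify the blind kernels for measurements of the form \eqref{eq:add} with $\varsigma\sim\mathcal N(0,I_q)$. The following lemma is Basu's theorem for the Gaussian location family.

\begin{lemma}\label{lem:basu}
Let $\mathcal E\subseteq\R^q$ be a subspace with orthogonal projection $\Pi$. Suppose that $d(x,\nu,\hat\omega+\Theta)$ is contained in $\mathcal E$ and has nonempty interior relative to $\mathcal E$. Then, under any blind kernel and any $\theta\in\Theta$, the next abstract state is independent of $\Pi\varsigma$.
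\end{lemma}
\begin{proof}
Fix a Borel set $A\subseteq\hat X$. For $y\in\mathcal E$, put $\phi(y):=\EE[K(A\,|\,y+(I_q-\Pi)\varsigma)]-\hT(A|\hat x,u)$. By \eqref{eq:blind}, the function $t\mapsto\int_{\mathcal E}\phi(y)e^{\langle t,y\rangle-\|y\|^2/2}dy$ vanishes on an open subset of $\mathcal E$. It is entire, so it vanishes for all complex $t$. Uniqueness of the Fourier transform gives $\phi=0$ almost everywhere. Thus the conditional probability of $A$ given $\Pi\zeta$ is constant, and $\Pi\zeta-\Pi\varsigma$ is deterministic.
\end{proof}

\begin{corollary}\label{cor:indep}
Let Assumption~\ref{as:1} hold, with $\hat W=\Theta=\R^p$ and accuracy given by \eqref{eq:gains}. Suppose that the noise in \eqref{eq:add} is standard Gaussian and that $d(x,\nu,\R^p)$ has nonempty interior in $\R^q$ for all $x,\nu$. The following are equivalent:
\begin{itemize}
\item $\Sigma$ locally refines $\widehat\Sigma$ from every initial pair, with some finite offset;
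\item there is an SPSF in the sense of \cite[Definition~3.1]{LSMZ17}, with independent noises, linear decay $\widehat\kappa$, and the same $\alpha,\rho_{\mathrm{int}},\rho_{\mathrm{ext}},\psi$.
\end{itemize}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:basu} with $\mathcal E=\R^q$, the only blind kernel is the independent one. For finite-valued $V$, Definition~\ref{def:spsf} then coincides with the cited definition. Apply Theorem~\ref{thm:main} at every $s_0$, and take $V=V^*$.
\end{proof}

Next, consider the linear systems of \cite[Section~V]{LSMZ17},
\[
x(k+1)=Ax(k)+B\nu(k)+D\omega(k)+F\varsigma(k),\qquad y(k)=Cx(k).
\]
Assume that $D=FH$ for some matrix $H$, and take $\zeta=H\omega+\varsigma$. Let $\Pi$ project orthogonally onto the range of $H$. In the example of \cite{LSMZ17} one has $D=10F$, and $\Pi$ is the identity.

\begin{corollary}\label{cor:floor}
For this system, let Assumption~\ref{as:1} hold, let $\alpha$ in \eqref{eq:gains} be the square function, let $0\in\hat U$, and let $\Theta$ be any neighborhood of the origin. If $\Sigma$ locally refines some abstraction from some initial pair with a finite offset, then
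\[
\psi\ge\widehat\kappa\,\mathrm{Tr}(CF\Pi F^TC^T).
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, we may use the controller in part (i). Run it with $N=1$, $\hat\nu=0$, constant $\hat\omega$, and $\theta=0$. Writing $\hat y=\hat h(\hat x)$, we get $\EE\|y(k)-\hat y(k)\|^2\le\lambda^kv+\psi/\widehat\kappa$. By Lemma~\ref{lem:basu}, the mean of $y(k+1)-\hat y(k+1)$ given the past and $\Pi\varsigma(k)$ equals $CF\Pi\varsigma(k)$ plus a function of the past. Jensen's inequality gives $\EE\|y(k+1)-\hat y(k+1)\|^2\ge\mathrm{Tr}(CF\Pi F^TC^T)$. Let $k\to\infty$.
\end{proof}

\begin{remark}
The bound holds however small $\Theta$ is and however large $\rho_{\mathrm{int}}$ is. It applies to abstractions of any dimension, and even to $\widehat\Sigma=\Sigma$. In that case $\psi=0$ is possible from $a=\hat a$ when $\Theta=\{0\}$. Whenever $CF\Pi\neq0$, the attainable precision therefore jumps as soon as the internal input is uncertain.
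\end{remark}

\section{Networks of Fixed Size}\label{sec:fixed}
The necessity in Theorem~\ref{thm:main} uses large networks. In this section we determine, up to a logarithm, how the error depends on $N$.

Let the measurement be \eqref{eq:add}, where the noises are i.i.d.\ with an arbitrary law $P$ on $\R^q$. Assumption~\ref{as:1} is not needed. Suppose that, for some $r>0$,
\begin{equation}\label{eq:r}
\|d(x,\nu,\hat\omega+\theta)-d(x,\nu,\hat\omega)\|\le r\qquad\forall x,\nu,\hat\omega,\ \forall\theta\in\Theta .
\end{equation}
By subtracting $d(x_i,\nu_i,\hat\omega_i)$, unit $i$ observes $\varsigma_i+t_i$ for an unknown shift with $\|t_i\|\le r$. Let the abstraction be $\hat x(k+1)=\hat f(\hat x(k),u(k),\hat\varsigma(k))$ with $\hat\varsigma\sim P$. A shared-noise construction would take $\hat\varsigma_i=\varsigma_i$. A local controller has to choose a substitute $\hat\varsigma_i(k)$ in step 5.

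Fix the abstract controller and the interconnection. An objective for the abstract closed loop is then a Borel set $\cS\subseteq\R^{qNT}$ of noise arrays, and its probability is $P^{\otimes NT}(\cS)$.

Our construction rests on a deconvolution lemma. It says that a Gaussian vector can be written, up to an exponentially small error, as any prescribed small random vector plus an independent one. The bounds do not depend on the dimension.

\begin{lemma}\label{lem:deconv}
Let $\gamma$ be the standard Gaussian measure on a Euclidean space, and let $n\ge1$ be an integer. For every probability measure $\mu$ on the centered ball of radius $1/(9\sqrt n)$, there is a probability measure $\pi\le3\gamma$ such that $\|\mu*\pi-\gamma\|_1\le3\cdot4^{-n}$.
\end{lemma}
\begin{proof}
Let $\epsilon$ be the radius and $\mu_k:=(\delta_0-\mu)^{*k}$. The density of $\mu_k*\gamma$ with respect to $\gamma$ is $h_k(w)=\int e^{\langle t,w\rangle-\|t\|^2/2}\mu_k(dt)$, and
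\[
\|h_k\|_{L^2(\gamma)}^2=\iint e^{\langle t,t'\rangle}\mu_k(dt)\mu_k(dt')=\sum_{m\ge0}\frac1{m!}\Big\|\int t^{\otimes m}\mu_k(dt)\Big\|^2 .
\]
For $k\ge1$, write $t=t_1+\cdots+t_k$ and expand $t^{\otimes m}$ as a sum over maps from $\{1,\ldots,m\}$ to $\{1,\ldots,k\}$. Since $\delta_0-\mu$ has total mass zero, only surjections contribute. In such a term the atoms at the origin contribute nothing, so its norm is at most $\epsilon^m$. For $m=k+j$ there are at most $k^j(k+j)!/j!$ surjections. Using $(k+j)!\le2^{k+j}k!\,j!$,
\[
\|h_k\|_{L^2(\gamma)}^2\le\sum_{j\ge0}\frac{(k+j)!}{(j!)^2}k^{2j}\epsilon^{2(k+j)}\le k!\,(2\epsilon^2)^ke^{2k^2\epsilon^2}\le\big(2k\epsilon^2e^{2k\epsilon^2}\big)^k .
\]
This estimate holds for any radius. For $1\le k\le n$, let $b=2n/k$, apply the estimate to the dilation of $\mu$ by $\sqrt{b-1}$, and use (F4). Since $2k(b-1)\epsilon^2\le4/81$ and $\frac4{81}e^{4/81}<\frac1{16}$, we obtain
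\begin{equation}\label{eq:hk}
\|h_k\|_{L^{2n/k}(\gamma)}\le4^{-k}.
\end{equation}

Put $g:=1+h_1+\cdots+h_{n-1}$. Then $\int g\,d\gamma=1$, and summing the geometric series gives $\mu*(g\gamma)=\gamma-h_n\gamma$. Let $\bar g$ be $g$ clipped to $[0,2]$. Because $\sum_{k\ge1}2^{-k}=1$,
\[
|g-\bar g|\le\sum_{k=1}^{n-1}(|h_k|-2^{-k})_+\le\sum_{k=1}^{n-1}2^{-k}\,(2^k|h_k|)^{2n/k}.
\]
By \eqref{eq:hk}, $\int|g-\bar g|\,d\gamma\le4^{-n}$. Let $\pi$ be $\bar g\gamma$ divided by its mass, which is within $4^{-n}$ of one. Then $\pi\le3\gamma$ and $\|\pi-g\gamma\|_1\le2\cdot4^{-n}$. Together with $\|h_n\|_{L^1(\gamma)}\le4^{-n}$, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0$ with the following property. Suppose that \eqref{eq:add} and \eqref{eq:r} hold. For all $N,T\ge1$, $\delta\in(0,1)$, and Borel $\cS\subseteq\R^{qNT}$, there is a local rule for choosing $\hat\varsigma$ such that, for every interface function and every choice of mismatches by the environment,
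\[
\PP\{\hat\varsigma\in\cS\}\ge P^{\otimes NT}(\cS)-\delta,\qquad
\EE\|\hat\varsigma_i(k)-\varsigma_i(k)\|^2\le C_0\,qNr^2\ln\frac{8T}{\delta}\quad\forall i,k .
\]
The second bound also holds conditionally on everything up to step 3 of round $k$.
\end{theorem}
\begin{proof}
Let $n:=\lceil\log_4(2T/\delta)\rceil$ and $\sigma:=9r\sqrt{Nn}$. Define a stochastic kernel on $\R^q$ by
\[
R(dz|y)\propto e^{-\|y-z\|^2/(2\sigma^2)}P(dz).
\]
It is the conditional law of $\varsigma$ given $\varsigma+w=y$, for an independent $w\sim\mathcal N(0,\sigma^2I_q)$. For such $w$, a sample $\hat\varsigma\sim R(\cdot|\varsigma+w)$ has law $P$, and $w':=\varsigma+w-\hat\varsigma$ has the law of $w$.

Let $\gamma_\sigma:=\mathcal N(0,\sigma^2I_{qN})$, and let $\mathcal P$ be the set of probability measures $\pi\le3\gamma_\sigma$. Identified with their densities, they form a weakly compact convex subset of $L^2(\gamma_\sigma)$. In each round, the controller selects some $\pi\in\mathcal P$ and draws a vector $\chi\sim\pi$ from fresh digits of the seed. Unit $i$ then draws, independently of the others,
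\begin{equation}\label{eq:rule}
\hat\varsigma_i\sim R(\cdot\,|\,\varsigma_i+t_i+\chi_i).
\end{equation}

\emph{Choice of $\pi$.} Let $\phi:\R^{qN}\to[0,1]$ be Borel, and let $\bar\phi$ be its mean under $P^{\otimes N}$. Let $G(w)$ be the mean of $\phi(\hat\varsigma)$ under \eqref{eq:rule} when $t+\chi=w$. Then $\int G\,d\gamma_\sigma=\bar\phi$. The payoff $\Phi(\pi,t):=\int G(t+\chi)\,\pi(d\chi)$ is affine and weakly continuous in $\pi$. It is continuous in $t$, because translation is continuous in $L^1$. By Lemma~\ref{lem:deconv}, scaled by $\sigma$, every probability measure $\mu$ on $\{\|t\|\le r\sqrt N\}$ admits $\pi\in\mathcal P$ with
\[
\int\Phi(\pi,t)\,\mu(dt)=\int G\,d(\mu*\pi)\ge\bar\phi-\tfrac32\,4^{-n}.
\]
It follows that a single $\pi$ satisfies $\Phi(\pi,t)\ge\bar\phi-\frac32 4^{-n}$ for all $t$ in this ball. Otherwise (F3), applied to the functions $-\Phi(\cdot,t)$, would give a measure $\mu$ that violates the last display for every $\pi$. Fix a sequence that is dense in $\mathcal P$ for $\|\cdot\|_1$, and select its first member with
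\begin{equation}\label{eq:step}
\Phi(\pi,t)\ge\bar\phi-2\cdot4^{-n}\qquad\text{for all }\|t\|\le r\sqrt N .
\end{equation}
It suffices to check \eqref{eq:step} for countably many $t$. The selection is therefore Borel in any parameter on which $\phi$ depends measurably.

\emph{Probability.} Let $\phi_k(\hat\varsigma(0),\ldots,\hat\varsigma(k-1))$ be the probability of $\cS$ when the remaining noises are i.i.d.\ with law $P$. In round $k$, select $\pi$ for $\phi=\phi_{k+1}(\hat\varsigma(0),\ldots,\hat\varsigma(k-1),\cdot)$, whose mean is $\phi_k$. Given the past, the shift $t$ is independent of $(\chi,\varsigma(k))$. So \eqref{eq:step} gives $\EE[\phi_{k+1}]\ge\EE[\phi_k]-2\cdot4^{-n}$. Since $2T4^{-n}\le\delta$, the first bound follows.

\emph{Error.} Let $\mathsf m(w)$ be the mean of $\|\hat\varsigma_i-\varsigma_i\|^2$ when $t_i+\chi_i=w$. For $w\sim\mathcal N(0,\sigma^2I_q)$ we have $\hat\varsigma_i-\varsigma_i=w-w'$, and hence
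\[
\big(\EE[\mathsf m(w)^2]\big)^{1/2}\le\big(\EE\|w-w'\|^4\big)^{1/2}\le4\big(\EE\|w\|^4\big)^{1/2}\le4\sqrt3\,q\sigma^2 .
\]
Under the controller, the conditional law of $t_i+\chi_i$ is at most $3\,\mathcal N(t_i,\sigma^2I_q)$. By the Cauchy--Schwarz inequality, the conditional error is at most $12\sqrt3\,e^{r^2/(2\sigma^2)}q\sigma^2\le21q\sigma^2$. This is the second bound.
\end{proof}

\begin{remark}
Feeding $\varsigma_i+t_i$ directly to the abstraction does not give such a result. For standard Gaussian noise, a constant shift of size $r$ makes the two laws almost singular once $NTr^2$ is large. Theorem~\ref{thm:upper} remains useful over horizons that are exponential in $1/(Nr^2)$. The law of $\chi$ depends only on the abstract history, so the abstract controller can send $\chi_i$ along with $u_i$.
\end{remark}

The factor $N$ cannot be removed, even when the environment ignores the units altogether.

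\begin{theorem}\label{thm:lower}
Let $q=1$, $P=\mathcal N(0,1)$, $0<r\le1/4$, and $\rho:=\min\{Nr^2,1\}$. Let all units have the shift $t_i(k)=r\iota(k)$, where the $\iota(k)$ are independent fair signs. For $\delta\in(0,1)$ and $T\ge1024(N+20)^2/(\delta\rho^2)$, there is a set $\cS$ with $P^{\otimes NT}(\cS)\ge1-\delta$ such that every local controller has
\[
\PP\Big\{\hat\varsigma\in\cS\ \text{ and }\ \frac1{NT}\sum_{i,k}\big(\hat\varsigma_i(k)-\varsigma_i(k)\big)^2\le\frac{\rho}{160}\Big\}\le\delta .
\]
\end{theorem}
\begin{proof}
Put $Y(k):=\frac1N\sum_{i\ne j}\sin\hat\varsigma_i(k)\sin\hat\varsigma_j(k)$, and let $\cS$ require $\frac1T\sum_kY(k)\le\rho/32$. Under $P^{\otimes NT}$, the $Y(k)$ are independent, centered, and bounded by $N$. Chebyshev's inequality gives $P^{\otimes NT}(\cS)\ge1-\delta$.

Fix a local controller and a round, and condition on the seed and the earlier rounds. Then $\hat\varsigma_i$ is a function of $y_i=\varsigma_i+r\iota$. Let
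\[
b_i:=\sin\hat\varsigma_i-\sin\varsigma_i,\qquad a_i^2:=\EE[b_i^2],\qquad a^2:=\frac1N\sum_ia_i^2,\qquad m_i:=\EE[\sin\hat\varsigma_i\,|\,\iota].
\]
Since $m_i=\EE[b_i|\iota]$, we have $\EE[m_i^2]\le a_i^2$. Since $\EE[\iota|y_i]=\tanh(ry_i)$,
\[
\EE[\iota m_i]=\EE[\tanh(ry_i)\sin\varsigma_i]+\EE[\tanh(ry_i)\,b_i]\ge re^{-1/2}-r^3-2ra_i\ge r\big(\tfrac12-2a_i\big).
\]
Here we used $\EE[\varsigma_i\sin\varsigma_i]=e^{-1/2}$, the bounds $|\tanh x-x|\le|x|^3/3$ and $|\tanh x|\le|x|$, and the estimates $\EE|y_i|^3\le3$ and $\EE[y_i^2]\le4$. The units are independent given $\iota$, so
\[
\EE[Y]=\frac1N\,\EE\Big[\Big(\sum_im_i\Big)^2-\sum_im_i^2\Big]\ge Nr^2\big(\tfrac12-2a\big)_+^2-a^2\ge\frac\rho8-5a^2 ,
\]
where the last step uses $(\frac12-2a)_+^2\ge\frac18-4a^2$.

Thus $Z(k):=Y(k)+\frac5N\sum_ib_i(k)^2$ has conditional mean at least $\rho/8$, and $|Z(k)|\le N+20$. Chebyshev's inequality for martingale differences gives $\PP\{\frac1T\sum_kZ(k)\le\rho/16\}\le\delta$. Because $|b_i|\le|\hat\varsigma_i-\varsigma_i|$, this event contains the one in the theorem.
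\end{proof}

\begin{remark}
Independent noise preserves every probability and has mean-square error $2$. In the setting of Theorem~\ref{thm:lower}, and for $\delta\le1/4$, the least mean-square error with which all objectives can be carried over with loss $\delta$ is therefore $\min\{Nr^2,1\}$, up to a factor $O(\ln(8T/\delta))$. Independent noise becomes optimal up to a constant at $N\approx1/r^2$.
\end{remark}

\section{Example}
We finish with a fixed network in which the obstruction appears in the physical variables alone. There is no adversary, and the units need not report abstract states.

A common disturbance $x_0$, uniform on $[-r,r]$ with $0<r\le1$, drives $N$ loads with states $x_i=x_0+\varsigma_i$, where the $\varsigma_i$ are independent standard Gaussians. Each load observes $x_i$ and switches on or off, possibly using shared randomness. Fix $\delta\in(0,1)$, and put $M:=36/(r^2\delta^3)$ and $w:=\sqrt{M/\delta}$. For $N>M$, define $b$ by $N\,\PP\{\varsigma_1\ge b\}=M$. The specification $\cS_\varepsilon$ has two parts: the number of loads switched on lies in $[M-w,M+w]$, and every such load has $x_i\ge b-\varepsilon$.

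The abstraction replaces $x_0$ by $0$, as a quantizer with cell $[-r,r]$ would. By Chebyshev's inequality, the rule ``switch on if $\hat x_i\ge b$'' satisfies $\cS_0$ on the abstraction with probability at least $1-\delta$. With shared noise, $|x_i-\hat x_i|\le r$ surely. So loads that know their noises satisfy $\cS_r$ with probability at least $1-\delta$.

\begin{proposition}\label{prop:ex}
If $\varepsilon\le b-2$, no local switching rule satisfies $\cS_\varepsilon$ with probability greater than $2\delta$.
\end{proposition}
\begin{proof}
Condition on the shared randomness, so that load $i$ switches on when $x_i$ lies in a set $A_i$. Intersecting $A_i$ with $[b-\varepsilon,\infty)$ does not lower the probability of success. So we may assume $A_i\subseteq[2,\infty)$. Given $x_0=t$, the number of loads switched on has mean
\[
m(t)=\sum_i\int_{A_i}\frac{e^{-(y-t)^2/2}}{\sqrt{2\pi}}\,dy
\]
and variance at most $m(t)$. Since $y-t\ge1$ on $A_i$, we have $m'(t)\ge m(t)$ on $[-r,r]$.

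Note that $w/M=r\delta/6\le1/6$. If $|m(t)-M|\ge3w$, Chebyshev's inequality bounds the conditional probability of success by $(M+3w)/(4w^2)\le\delta$. The remaining values of $t$ form an interval of length at most
\[
\ln\frac{M+3w}{M-3w}\le\frac{12w}{M}=2r\delta ,
\]
which has probability at most $\delta$.
\end{proof}

For fixed $r$ and $\delta$, we have $b\sim\sqrt{2\ln N}$ as $N\to\infty$. The shared-noise precision is $r$, yet local controllers need a margin of $(1-o(1))\sqrt{2\ln N}$. Asymptotically this equals $\max_i|\varsigma_i|$, which is the error of the noise-free abstraction suggested in \cite[Remark~5.2]{LSMZ17}.

\section{Discussion}
Under Assumption~\ref{as:1}, we characterized the abstractions whose guarantees can be carried over by local controllers in every environment and at every network size. They are exactly those that admit a local SPSF with the same gains. For Gaussian noise that the internal input can shift in every direction, these are the independent-noise functions of \cite{LSMZ17}. For additive noise and bounded mismatch, we also showed that a network of fixed size can approach shared-noise precision without access to the noise, and that the dependence on its size is optimal up to a logarithm in the scalar Gaussian case.

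These results do not contradict the shared-noise theorems of \cite{LSZ20,LSZ21}, which can be implemented when the noise can be reconstructed from exact measurements. They show that this information cannot in general be dispensed with. Several limitations remain. The necessity in Theorem~\ref{thm:main} is a worst-case statement over environments, and a particular topology or class of specifications may allow more. It does not cover unbounded input sets or measurements without a density. Finally, the controller of Theorem~\ref{thm:upper} needs a known bound on the mismatch and the value functions of the whole abstract network, and we do not claim that it can be computed efficiently.

\end{document}
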